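# A Short Proof of Weak Convergence for Series Quantile Regression Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chao, Volgushev and Cheng (2017) proved that linear functionals of the quantile regression process have a Gaussian weak limit when the number $m$ of regressors grows with the sample size. We give a short proof that needs no Vapnik–Chervonenkis theory, chaining or concentration inequality for suprema. By convexity, the score has to be controlled only on a finite deterministic set. Bernstein's inequality then gives consistency and the Bahadur representation together, and Doob's inequality gives tightness. The joint limit theorem for partial linear models follows as a consequence. A brief additional argument weakens the growth condition from $m^3\xi_m^2(\log n)^3=o(n)$ to $m^2\xi_m^2(\log n)^3=o(n)$, where $\xi_m$ bounds the norm of the regressors.

**MSC subject classifications:** Primary 62F12, 62G20, 62G08.
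**Keywords and phrases:** Bahadur representation, convexity, martingale, quantile regression process, series estimation.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) estimates a conditional distribution one quantile level at a time. Inference on the whole distribution requires a limit theorem for the estimator as a process in the level $\tau$. Many models for the conditional quantile function of $Y$ given $X=x$ take the form

$$Q(x;\tau)\approx Z(x)^\top\gamma_n(\tau),\qquad Z(x)\in\mathbb R^m,\tag{1.1}$$

with $m$ increasing in $n$. Examples are linear models with many covariates, series expansions and partial linear models.

The main theorem of Chao, Volgushev and Cheng (2017, Theorem 2.1), hereafter CVC, establishes a uniform linear expansion and weak convergence in the setting (1.1). Its proof builds on the empirical process analysis of Belloni et al. (2019), and we know of no other proof in this generality. This paper gives an elementary one. The two compare as follows.

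1. **Bahadur representation.** CVC first derive a rate of convergence and bound the score at the estimator by convex duality. They control three function classes of VC index $O(m)$ with a maximal inequality and Talagrand's inequality. We never evaluate the score at the estimator. We show instead that it points outward at lattice points surrounding the linear approximation, which traps every minimizer (Lemma 4.1). One union bound handles the lattice (Lemma 4.2).

2. **Tightness.** CVC identify this as a major difficulty. They use twelfth moments, restricted chaining and further entropy calculations for small increments. We write the leading term as the inner product of a deterministic Lipschitz curve with a vector martingale. Doob's inequality, applied to scalar projections, then suffices (Lemma 4.3).

3. **Conditions.** The expansion holds in Euclidean norm, and one bias condition of CVC is not needed. Theorem 2.2 also removes a factor $m$ from their growth condition.

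4. **Partial linear models.** Their joint limit theorem (CVC, Theorem 3.1) follows from the general expansion, without a separate Bahadur representation.

The ingredients have a history. Locating an estimator through monotonicity or convexity goes back to Jurečková (1977) and Pollard (1991). Our Lemma 4.1 is a finite-set, gradient version of Lemma 2 in Hjort and Pollard (1993), whose method Kato (2009) extended to processes of fixed dimension. Grids were combined with monotonicity by Bahadur (1966) and, for subgradients in fixed dimension, by Niemiro (1992). The reduction to uniform variables appears in Belloni et al. (2019), and the martingale of the uniform empirical process is classical (Shorack and Wellner, 1986).

In growing dimension, the work closest in technique is Chen et al. (2026). They use nets, monotonicity and Bernstein's inequality to bound subgradient increments at all parameter values, for a single loss and sub-Gaussian regressors. Cattaneo, Feng and Shigida (2025) obtain uniform expansions under weaker growth conditions for locally supported bases. Neither setting contains CVC's theorem. We do not treat CVC's refinement for local bases (their Theorem 2.4) or their exponential tail bounds (their Section 5).

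Sections 2 and 3 state the limit theorems, and Section 4 states the three lemmas behind them. Appendix A contains the complete proof of the main theorem. Appendix B proves the two further results.

**Notation.** The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. copies of $(X,Y)$, whose law $P$ may depend on $n$. Their empirical measure is $\mathbb P_n$. We write $Z=Z(X)$, $Z_i=Z(X_i)$ and $\rho_\tau(u)=(\tau-\mathbf 1\{u\le0\})u$. The conditional distribution function and density of $Y$ are $F(\cdot|x)$ and $f(\cdot|x)$, and $f_\tau(x)=f(Q(x;\tau)|x)$. The level $\tau$ ranges over a fixed set $\mathcal T\subset(0,1)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Probabilities are outer probabilities where necessary.

## 2. Weak Convergence Results

### 2.1. General Series Estimator

For each $\tau\in\mathcal T$, let $\widehat\gamma(\tau)$ be any minimizer of

$$b\mapsto \mathbb P_n\,\rho_\tau(Y-Z^\top b),\qquad b\in\mathbb R^m.\tag{2.1}$$

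We use the assumptions of CVC. The constants $M,\bar f,\overline{f'},f_{\min}$ do not depend on $n$.

(A1) $\|Z\|\le\xi_m$ almost surely, and the eigenvalues of $\mathbb E[ZZ^\top]$ lie in $[1/M,M]$.

(A2) $F(y|x)$ is twice differentiable in $y$, with $f\le\bar f$ and $|f'|\le\overline{f'}$.

(A3) $f_\tau(x)\ge f_{\min}>0$ for all $x$ and all $\tau\in\mathcal T$.

Put

$$J_m(\tau)=\mathbb E[ZZ^\top f_\tau(X)],\qquad \mu(b,\tau)=\mathbb E\big[Z\{F(Z^\top b|X)-\tau\}\big],$$

$$S_n(\tau)=\mathbb P_n\big[Z(\mathbf 1\{Y\le Q(X;\tau)\}-\tau)\big].$$

For a non-random function $\gamma_n:\mathcal T\to\mathbb R^m$, put

$$g_n=\sup_\tau\|\mu(\gamma_n(\tau),\tau)\|,\qquad c_n=\sup_{x,\tau}|Q(x;\tau)-Z(x)^\top\gamma_n(\tau)|.$$

**Theorem 2.1.** *Assume (A1)–(A3), $m^3\xi_m^2(\log n)^3=o(n)$, $g_n=o(n^{-1/2})$ and $mc_n\log n=o(1)$. Then*

$$\sup_{\tau\in\mathcal T}\big\|\widehat\gamma(\tau)-\gamma_n(\tau)+J_m(\tau)^{-1}S_n(\tau)\big\|=o_P(n^{-1/2}).\tag{2.2}$$

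*Let $u_n\in\mathbb R^m$ be nonzero vectors for which*

$$H(\tau_1,\tau_2)=(\tau_1\wedge\tau_2-\tau_1\tau_2)\lim_{n\to\infty}\frac{u_n^\top J_m(\tau_1)^{-1}\mathbb E[ZZ^\top]J_m(\tau_2)^{-1}u_n}{\|u_n\|^2}\tag{2.3}$$

*exists on $\mathcal T^2$. Then*

$$\frac{\sqrt n}{\|u_n\|}\,u_n^\top\{\widehat\gamma(\cdot)-\gamma_n(\cdot)\}\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal T),\tag{2.4}$$

*where $\mathbb G$ is centered Gaussian, with covariance $H$ and almost surely continuous paths.*

Taking the inner product with $u_n$ in (2.2) gives the expansion stated by CVC. Their additional hypothesis $\chi_{\gamma_n}(u_n,Z)=o(\|u_n\|n^{-1/2})$ is not used. The proof is in Section A.1.

### 2.2. A Weaker Growth Condition

**Theorem 2.2.** *Theorem 2.1 remains true when $m^3\xi_m^2(\log n)^3=o(n)$ is replaced by $m^2\xi_m^2(\log n)^3=o(n)$.*

When $\xi_m\asymp\sqrt m$, the requirement becomes $m^3(\log n)^3=o(n)$ instead of $m^4(\log n)^3=o(n)$. The proof is in Section B.1.

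## 3. Joint Weak Convergence for Partial Linear Models

Let $X=(V,W)$, with $V\in\mathbb R^k$ and $k$ fixed, and suppose that

$$Q(X;\tau)=V^\top\alpha(\tau)+h(W;\tau).$$

Given a basis $\widetilde Z=\widetilde Z(W)\in\mathbb R^m$, take $Z=(V^\top,\widetilde Z^\top)^\top$ in (2.1), and split the minimizer as $(\widehat\alpha(\tau),\widehat\beta(\tau))$. Writing $f_\tau=f_\tau(X)$, define

$$h_{VW}(W;\tau)=\frac{\mathbb E[Vf_\tau|W]}{\mathbb E[f_\tau|W]},\qquad V_\tau^\circ=V-h_{VW}(W;\tau),$$

$$M_{1,h}(\tau)=\mathbb E[f_\tau V^\circ_\tau V_\tau^{\circ\top}],\qquad M_2(\tau)=\mathbb E[f_\tau\widetilde Z\widetilde Z^\top].$$

Let $\widetilde Z^\top\beta_n(\tau)$ and $A(\tau)\widetilde Z$ be the least squares approximations of $h(W;\tau)$ and $h_{VW}(W;\tau)$ with weight $f_\tau$. Their errors are measured by

$$c_n^\dagger=\sup_{w,\tau}|\widetilde Z(w)^\top\beta_n(\tau)-h(w;\tau)|,\qquad \lambda_n^2=\sup_\tau\mathbb E\big[f_\tau\|h_{VW}(W;\tau)-A(\tau)\widetilde Z\|^2\big].$$

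(C) $V$ is bounded uniformly in $n$, $m^3\xi_m^2(\log n)^3=o(n)$, $mc_n^\dagger\log n=o(1)$, $\lambda_n=o(1)$, and $c_n^{\dagger2}+c_n^\dagger\lambda_n=o(n^{-1/2})$.

Under (A1), $\xi_m$ is bounded away from zero, so conditions (B1'), (C1) and (C2) of CVC imply (C). As their statement presupposes, we take

$$\Gamma_{11}(\tau_1,\tau_2)=M_{1,h}(\tau_1)^{-1}\mathbb E[V^\circ_{\tau_1}V_{\tau_2}^{\circ\top}]M_{1,h}(\tau_2)^{-1}$$

not to depend on $n$.

**Theorem 3.1.** *Assume (A1)–(A3) and (C). Let $w_n\in\mathbb R^m$ be nonzero vectors with $\mathbb E|w_n^\top M_2(\tau)^{-1}\widetilde Z|=o(\|w_n\|)$ for each $\tau\in\mathcal T$. Suppose that*

$$\Gamma_{22}(\tau_1,\tau_2)=\lim_{n\to\infty}\|w_n\|^{-2}w_n^\top M_2(\tau_1)^{-1}\mathbb E[\widetilde Z\widetilde Z^\top]M_2(\tau_2)^{-1}w_n$$

*exists on $\mathcal T^2$. Then*

$$\sqrt n\begin{pmatrix}\widehat\alpha(\cdot)-\alpha(\cdot)\\ \|w_n\|^{-1}w_n^\top\{\widehat\beta(\cdot)-\beta_n(\cdot)\}\end{pmatrix}$$

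*converges weakly in $(\ell^\infty(\mathcal T))^{k+1}$ to a centered Gaussian process with continuous paths and covariance*

$$(\tau_1\wedge\tau_2-\tau_1\tau_2)\begin{pmatrix}\Gamma_{11}(\tau_1,\tau_2)&0\\0&\Gamma_{22}(\tau_1,\tau_2)\end{pmatrix}.$$

*If $w_n=\widetilde Z(w_0)$ and $c_n^\dagger=o(\|w_n\|n^{-1/2})$, the centering $w_n^\top\beta_n(\cdot)$ may be replaced by $h(w_0;\cdot)$.*

The proof is in Section B.2.

## 4. Bahadur Representation and Tightness

### 4.1. Locating the Minimizer

The first lemma is deterministic, and its constants do not depend on the dimension.

**Lemma 4.1.** *Let $L:\mathbb R^m\to\mathbb R$ be convex, with a subgradient $\Psi(b)$ at each $b$. Let $J$ be symmetric with eigenvalues in $[1/K,K]$, and let $\widetilde b\in\mathbb R^m$ and $\eta>0$. Suppose that every point of $\mathbb R^m$ is within distance $\eta$ of a point of $\Lambda\subset\mathbb R^m$, and that*

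$$\|\Psi(b)-J(b-\widetilde b)\|\le\eta\quad\text{for all }b\in\Lambda\text{ with }\|b-\widetilde b\|\le12K^2\eta.$$

*Then every minimizer of $L$ is within distance $12K^2\eta$ of $\widetilde b$.*

### 4.2. The Score on a Lattice

We apply Lemma 4.1 to the criterion (2.1). Its subgradient and the linear approximation to its minimizer are

$$\Psi_n(b,\tau)=\mathbb P_n\big[Z(\mathbf 1\{Y\le Z^\top b\}-\tau)\big],\qquad \widetilde\gamma(\tau)=\gamma_n(\tau)-J_m(\tau)^{-1}S_n(\tau).$$

Put $\Lambda=n^{-2}\mathbb Z^m$ and $r_n=(m\log n/n)^{1/2}$. Given $\Delta_n>0$, call $(b,\tau)\in\Lambda\times\mathcal T$ *admissible* if $d=b-\gamma_n(\tau)$ satisfies

$$\|d\|\le r_n\qquad\text{and}\qquad\big\|\mathbb E[ZZ^\top(c_n+|Z^\top d|)]\big\|\le M\Delta_n.\tag{4.1}$$

For Theorem 2.1 we take $\Delta_n=c_n+\xi_mr_n$, and then the first inequality implies the second. Only Theorem 2.2 uses a smaller $\Delta_n$.

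**Lemma 4.2.** *Assume (A1)–(A3), $c_n\to0$ and $\xi_m^2r_n^2\le\Delta_n\to0$. There is a constant $C$ such that, for large $n$ and with probability at least $1-3/n$, all admissible pairs satisfy*

$$\big\|\Psi_n(b,\tau)-J_m(\tau)\{b-\widetilde\gamma(\tau)\}\big\|\le g_n+Cr_n\Delta_n^{1/2}.$$

### 4.3. The Leading Term

**Lemma 4.3.** *Assume (A1)–(A3) and $\xi_m^2=o(n)$. Then $\sup_\tau\|S_n(\tau)\|=O_P(\sqrt{m/n})$. For any unit vectors $u_n$, the processes $G_n(\tau)=\sqrt n\,u_n^\top J_m(\tau)^{-1}S_n(\tau)$ satisfy*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big(\sup_{|\tau-\tau'|\le\delta}|G_n(\tau)-G_n(\tau')|>\varepsilon\Big)=0\quad\text{for every }\varepsilon>0.\tag{4.2}$$

# APPENDIX

**Conventions.** Throughout, $n$ is large and $C$ is a constant depending only on those in the assumptions. We abbreviate $J=J_m$, $\xi=\xi_m$, $r=r_n$ and $\Delta=\Delta_n$.

**Standard tools.** Besides the multivariate Lindeberg–Feller theorem, we use four textbook facts.

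- *Bernstein's inequality* (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If $|\zeta|\le B$ and $\mathbb E\zeta^2\le\sigma^2$, then $|(\mathbb P_n-P)\zeta|\le\sigma\sqrt{2\kappa/n}+B\kappa/n$ with probability at least $1-2e^{-\kappa}$.
- *Nets* (Vershynin, 2018, Corollary 4.2.13 and Lemma 4.4.1). There is a set $\mathcal N$ of at most $5^m$ unit vectors such that $\|z\|\le2\max_{v\in\mathcal N}|v^\top z|$ for all $z\in\mathbb R^m$.
- *Doob's inequality.* A right-continuous martingale $N$ on $[s,t]$ satisfies $\|\sup_{s\le q\le t}|N(q)|\|_{L^4}\le\frac43\|N(t)\|_{L^4}$.
- *Weak convergence* (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7, Addendum 1.5.8). Suppose that processes with bounded paths on a totally bounded metric space have convergent finite-dimensional laws and satisfy (4.2) for that metric. Then they converge weakly in $\ell^\infty$ to a process with uniformly continuous paths.

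**Consequences of (A1)–(A3).** We have $\xi^2\ge\mathbb E\|Z\|^2\ge m/M$, and the eigenvalues of $J(\tau)$ lie in $[1/K,K]$ for a constant $K\ge1$. The variable $U=F(Y|X)$ is uniform on $(0,1)$ and independent of $X$, and

$$\mathbf 1\{Y\le Q(X;\tau)\}=\mathbf 1\{U\le\tau\},\qquad\tau\in\mathcal T.$$

Integrating $(f^2)'=2ff'$ gives

$$|f(y|x)^2-f(y'|x)^2|\le2\overline{f'}\,|F(y|x)-F(y'|x)|.$$

Take $y=Q(x;\tau)$. Letting $y'\to\infty$ along a sequence on which $f\to0$ shows that $\bar\tau:=\sup\mathcal T\le1-f_{\min}^2/(2\overline{f'})$. Taking $y'=Q(x;\tau')$ shows that $|f_\tau-f_{\tau'}|\le C|\tau-\tau'|$, whence

$$\|J(\tau)^{-1}-J(\tau')^{-1}\|\le K^2\|J(\tau)-J(\tau')\|\le C|\tau-\tau'|.\tag{A.1}$$

If $|\tau-\tau'|\le n^{-3}$, the same inequality gives $f\ge f_{\min}/2$ between the two quantiles. Therefore

$$|Q(x;\tau)-Q(x;\tau')|\le Cn^{-3}\qquad\text{for }\tau,\tau'\in\mathcal T,\ |\tau-\tau'|\le n^{-3}.\tag{A.2}$$

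# APPENDIX A: Proofs for Process Convergence

## A.1. Proof of Theorem 2.1

### A.1.1. Proof of (2.2)

Take $\Delta=c_n+\xi r$. The two growth conditions give

$$nr^2\Delta=mc_n\log n+\{m^3\xi^2(\log n)^3/n\}^{1/2}\to0.$$

In particular $\xi^2r^2\le\xi r\le\Delta\to0$, so Lemmas 4.2 and 4.3 apply. With the constant of Lemma 4.2, put

$$\eta=g_n+Cr\Delta^{1/2}+n^{-1}=o(n^{-1/2}).$$

Every point of $\mathbb R^m$ is within $\sqrt m/n^2\le\eta$ of $\Lambda$, and $12K^2\eta\le r/2$.

By Lemma 4.3, $\sup_\tau\|\widetilde\gamma(\tau)-\gamma_n(\tau)\|\le r/2$ with probability tending to one. On this event,

$$(b,\tau)\in\Lambda\times\mathcal T\text{ is admissible whenever }\|b-\widetilde\gamma(\tau)\|\le12K^2\eta.\tag{A.3}$$

If the event of Lemma 4.2 also occurs, Lemma 4.1 applies at every $\tau$ with $\widetilde b=\widetilde\gamma(\tau)$. It gives $\sup_\tau\|\widehat\gamma(\tau)-\widetilde\gamma(\tau)\|\le12K^2\eta$. $\square$

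### A.1.2. Proof of (2.4)

Normalize $\|u_n\|=1$. By (2.2), it suffices to treat $-G_n$. The variable $G_n(\tau)$ is a sum of i.i.d. centered terms bounded by $K\xi/\sqrt n\to0$. Since $U$ is independent of $X$, the covariance of $G_n$ converges to $H$ by (2.3). The Lindeberg–Feller theorem gives finite-dimensional convergence. Together with (4.2), this proves (2.4) and the continuity of the limit. $\square$

## A.2. Proof of Lemma 4.1

Put $R=6K^2\eta$. Consider a point $b^*=\widetilde b+sv$ with $\|v\|=1$ and $s>2R$. Choose $b\in\Lambda$ within $\eta$ of $\widetilde b+Rv$. The hypothesis applies to $b$, so

$$\Psi(b)=RJv+e_1,\qquad\frac{b^*-b}{s-R}=v+e_2,$$

where $\|e_1\|\le2K\eta$ and $\|e_2\|\le\eta/R\le1$. The inner product of these two vectors is at least

$$R/K-K\eta-4K\eta>0.$$

Hence $L(b^*)\ge L(b)+\Psi(b)^\top(b^*-b)>L(b)$, and $b^*$ is not a minimizer. $\square$

## A.3. Proof of Lemma 4.2

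For an admissible pair, write $d=b-\gamma_n(\tau)$ and $e=c_n+|Z^\top d|$. Then

$$\Psi_n(b,\tau)-J(\tau)\{b-\widetilde\gamma(\tau)\}=\{\mu(b,\tau)-J(\tau)d\}+D(b,\tau),$$

where

$$D(b,t)=(\mathbb P_n-P)\big[Z(\mathbf 1\{Y\le Z^\top b\}-\mathbf 1\{U\le t\})\big].$$

**Step 1: the mean.** Between $Z^\top\gamma_n(\tau)$ and $Z^\top b$, the density $f(\cdot|X)$ differs from $f_\tau(X)$ by at most $\overline{f'}e$. For any unit vector $v$, Cauchy–Schwarz and (4.1) therefore give

$$\big|v^\top\{\mu(b,\tau)-\mu(\gamma_n(\tau),\tau)-J(\tau)d\}\big|\le\overline{f'}\,\mathbb E\big[e\,|v^\top Z|\,|Z^\top d|\big]\le\overline{f'}M\Delta r.$$

Thus $\|\mu(b,\tau)-J(\tau)d\|\le g_n+Cr\Delta^{1/2}$.

**Step 2: rounding $\tau$.** Divide $[0,1)$ into the $n^3$ cells $[jn^{-3},(j+1)n^{-3})$. Let $t$ be the left endpoint of the cell containing $\tau$. The event $\Omega_n$ that no cell contains two of the $U_i$ has probability at least $1-1/n$. On $\Omega_n$,

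$$\|D(b,\tau)-D(b,t)\|\le2\xi/n\le2\xi r^2\le2r\Delta^{1/2}.$$

If $\tau,\tau'\in\mathcal T$ share a cell, (A1) and (A.2) give $\|\gamma_n(\tau)-\gamma_n(\tau')\|\le C(c_n+n^{-3})$. Since also $r\to0$, all admissible $b$ belonging to one cell lie in a ball of radius one. Such a ball contains at most $(2n^2+1)^m\le n^{3m}$ points of $\Lambda$. The rounded pairs $(b,t)$ thus form a deterministic set with at most $n^{3m+3}$ elements.

**Step 3: the union bound.** Fix a rounded pair, an admissible pair from which it arises, and $v\in\mathcal N$. Given $X$, the two indicators in $D(b,t)$ differ with probability at most $\bar fe+n^{-3}$. Hence

$$\zeta=v^\top Z(\mathbf 1\{Y\le Z^\top b\}-\mathbf 1\{U\le t\})$$

satisfies $|\zeta|\le\xi$ and $\mathbb E\zeta^2\le\bar fM\Delta+Mn^{-3}\le C\Delta$. Bernstein's inequality with $\kappa=8m\log n$ gives

$$|v^\top D(b,t)|\le C(r\Delta^{1/2}+\xi r^2)\le 2Cr\Delta^{1/2}$$

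except with probability $2n^{-8m}$. There are at most $5^mn^{3m+3}\le n^{7m}$ triples $(v,b,t)$. With probability at least $1-2/n$, all rounded pairs therefore satisfy $\|D(b,t)\|\le 4Cr\Delta^{1/2}$. Adding the bounds from the three steps proves the lemma. $\square$

## A.4. Asymptotic Tightness: Proof of Lemma 4.3

For $0\le t\le\bar\tau$, put

$$N_i(t)=\frac{\mathbf 1\{U_i\le t\}-t}{1-t}=1-\frac{\mathbf 1\{U_i>t\}}{1-t},\qquad\mathbb M_n(t)=\frac1{\sqrt n}\sum_{i=1}^nZ_iN_i(t).$$

For $s\le t$ we have $P(U_i>t\mid U_i>s)=(1-t)/(1-s)$. So $\mathbb M_n$ is a right-continuous martingale, starting at zero, for the filtration $\sigma(X_i,\mathbf 1\{U_i\le s\}:i\le n,\ s\le t)$.

The $N_i$ are uniformly bounded, and $|N_i(t)-N_i(s)|\le C(\mathbf 1\{s<U_i\le t\}+t-s)$. For a unit vector $v$, the centered variable $\zeta=v^\top Z_1\{N_1(t)-N_1(s)\}$ thus satisfies $\mathbb E\zeta^2\le C(t-s)$ and $\mathbb E\zeta^4\le C\xi^2$. Expanding the fourth power gives

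$$\mathbb E\big|v^\top\{\mathbb M_n(t)-\mathbb M_n(s)\}\big|^4\le3(\mathbb E\zeta^2)^2+\mathbb E\zeta^4/n.$$

By Doob's inequality, for every deterministic $v\in\mathbb R^m$,

$$\Big\|\sup_{s\le q\le t}\big|v^\top\{\mathbb M_n(q)-\mathbb M_n(s)\}\big|\Big\|_{L^4}\le C\|v\|\{(t-s)^2+\xi^2/n\}^{1/4}.\tag{A.4}$$

Apply (A.4) on $[0,\bar\tau]$ to each coordinate vector. This gives $\mathbb E\sup_t\|\mathbb M_n(t)\|^2\le Cm$. Since $\sqrt nS_n(\tau)=(1-\tau)\mathbb M_n(\tau)$, the first assertion follows.

Next write $G_n(\tau)=a(\tau)^\top\mathbb M_n(\tau)$, where $a(\tau)=(1-\tau)J(\tau)^{-1}u_n$. By (A.1), $a$ is bounded and Lipschitz, uniformly in $n$. Extend it to $[0,\bar\tau]$ by continuity, linearly across gaps of $\mathcal T$, and as a constant to the left of $\mathcal T$. This preserves both bounds and extends $G_n$. For $t$ in an interval $I\subset[0,\bar\tau]$ with left endpoint $s$ and length at most $\delta\le1$,

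$$G_n(t)-G_n(s)=a(s)^\top\{\mathbb M_n(t)-\mathbb M_n(s)\}+\int_s^ta'(q)^\top\mathbb M_n(t)\,dq.$$

Apply (A.4) on $I$ to the first term. For the second, use Minkowski's integral inequality and then (A.4) on $[0,\bar\tau]$ with $v=a'(q)$. The result is

$$\Big\|\sup_{t\in I}|G_n(t)-G_n(s)|\Big\|_{L^4}\le C(\delta^2+\xi^2/n)^{1/4}+C\delta.$$

Cover $[0,\bar\tau]$ by at most $2/\delta$ consecutive closed intervals of length $\delta$, the last possibly shorter. The event in (4.2) forces one of the corresponding suprema to exceed $\varepsilon/3$. By Markov's inequality, its probability is at most

$$C\varepsilon^{-4}\{\delta+\xi^2/(n\delta)\}.$$

Let $n\to\infty$ and then $\delta\downarrow0$. $\square$

This completes the proof of Theorem 2.1.

# APPENDIX B: Proofs of the Further Results

## B.1. Proof of Theorem 2.2

The gain comes from the fact that $z^\top J^{-1}S_n$ is usually much smaller than $\|z\|\,\|S_n\|$. Put $\ell=\xi(\log n/n)^{1/2}$. The growth condition reads $m\ell\log n\to0$, so $\xi^2r^2=m\ell^2=o(\ell)$.

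Let $\widetilde d(\tau)=-J(\tau)^{-1}S_n(\tau)$. Let $\mathcal T_0\subset\mathcal T$ contain one point from each cell of Section A.3 that meets $\mathcal T$. For fixed $z$ with $\|z\|\le\xi$, the variable $z^\top\widetilde d(\tau)$ is an average of centered i.i.d. terms. These are bounded by $K\xi^2$ and have second moment at most $MK^2\xi^2$. By Bernstein's inequality with $\kappa=5\log n$, there is a constant $C_0$ such that the random set

$$\mathcal B=\Big\{z:\max_{\tau\in\mathcal T_0}|z^\top\widetilde d(\tau)|>C_0\ell\Big\}$$

contains any such $z$ with probability at most $2n^{-2}$. Let $\nu$ be the law of $Z$. By Fubini's theorem and Markov's inequality, $\nu(\mathcal B)\le1/n$ with probability at least $1-2/n$.

Now take $\Delta=c_n+(C_0+2)\ell$. Then $\xi^2r^2\le\Delta$ and $nr^2\Delta\to0$. Section A.1 therefore applies, again with $\eta=o(n^{-1/2})$, once (A.3) is verified for this $\Delta$.

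Work on the event that $\Omega_n$ occurs, $\nu(\mathcal B)\le1/n$ and $\sup_\tau\|\widetilde d(\tau)\|\le r/2$. Its probability tends to one. Let $\|b-\widetilde\gamma(\tau)\|\le12K^2\eta$ and $d=b-\gamma_n(\tau)$, so that $\|d\|\le r$. If $\tau_0\in\mathcal T_0$ shares a cell with $\tau$, then $\|S_n(\tau)-S_n(\tau_0)\|\le2\xi/n$. Together with (A.1) and $\|S_n\|\le\xi$, this gives

$$\|d-\widetilde d(\tau_0)\|\le12K^2\eta+C\xi/n\le n^{-1/2}.$$

So $|z^\top d|\le(C_0+1)\ell$ whenever $z\notin\mathcal B$ and $\|z\|\le\xi$. Since $\xi^3r/n\le\xi r\ell^2=o(\ell)$,

$$\Big\|\int zz^\top|z^\top d|\,\nu(dz)\Big\|\le M(C_0+1)\ell+\xi^3r/n\le M(C_0+2)\ell.$$

This yields (4.1), and hence (A.3). $\square$

## B.2. Proof of Theorem 3.1

The choice of centering and the block inversion below are those of CVC. We normalize $\|w_n\|=1$ and suppress $\tau$ where possible.

**Step 1: the expansion.** Take $\gamma_n=(\alpha^\top,\beta_n^\top)^\top$, so that $c_n\le c_n^\dagger$, and put $e=\widetilde Z^\top\beta_n-h(W;\tau)$. Taylor's formula and (A1) give

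$$\|\mu(\gamma_n,\tau)-\mathbb E[f_\tau Ze]\|\le Cc_n^{\dagger2}.$$

The normal equations for $\beta_n$ say that $\mathbb E[f_\tau\widetilde Ze]=0$. Since $e$ is a function of $W$,

$$\mathbb E[f_\tau Ve]=\mathbb E[f_\tau(h_{VW}-A\widetilde Z)e]=O(\lambda_nc_n^\dagger)$$

uniformly in $\tau$. Hence $g_n=o(n^{-1/2})$, and (2.2) holds in dimension $m+k$.

Lemma 4.3 applies to each of the $k+1$ components of the leading term. As in Section A.1.2, now with index set $\mathcal T\times\{1,\dots,k+1\}$, it remains only to identify the limiting covariance.

**Step 2: the covariance.** Put $\widetilde V=V-A\widetilde Z$ and $M_1=\mathbb E[f_\tau\widetilde V\widetilde V^\top]$. The normal equations for $A$ give $A=\mathbb E[f_\tau V\widetilde Z^\top]M_2^{-1}$. So $M_1$ is the Schur complement of $M_2$ in $J$, and

$$J^{-1}Z=\begin{pmatrix}M_1^{-1}\widetilde V\\M_2^{-1}\widetilde Z-A^\top M_1^{-1}\widetilde V\end{pmatrix}.$$

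Here $\|M_1^{-1}\|,\|M_2^{-1}\|\le K$, because $M_1^{-1}$ and $M_2$ are diagonal blocks of $J^{-1}$ and $J$ respectively.

The covariance of the leading term is $(\tau_1\wedge\tau_2-\tau_1\tau_2)\mathbb E[\phi_{\tau_1}\phi_{\tau_2}^\top]$. The vector $\phi_\tau\in\mathbb R^{k+1}$ is obtained from $J^{-1}Z$ by multiplying its lower block by $w_n^\top$.

The vector $V_\tau^\circ$ is bounded, and $\|\widetilde V-V_\tau^\circ\|_{L^2}\le C\lambda_n\to0$. Hence $M_1-M_{1,h}\to0$. Moreover,

$$\|Aw_n\|\le C\,\mathbb E|w_n^\top M_2^{-1}\widetilde Z|\to0.$$

For each $\tau$ we conclude that

$$\phi_\tau=\begin{pmatrix}M_{1,h}^{-1}V_\tau^\circ\\w_n^\top M_2^{-1}\widetilde Z\end{pmatrix}+o(1)\quad\text{in }L^2.$$

The upper block is uniformly bounded. The lower block is bounded in $L^2$ and tends to zero in $L^1$. The cross moments therefore vanish in the limit, and the diagonal blocks converge to $\Gamma_{11}$ and $\Gamma_{22}$.

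The last assertion of the theorem follows from $\sup_\tau|\widetilde Z(w_0)^\top\beta_n(\tau)-h(w_0;\tau)|\le c_n^\dagger$. $\square$
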